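# Variance Reduction on Streaming Data Requires Revisits: A Tight Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a learning algorithm gains by returning to data points that it has already used. For smooth nonconvex losses, an algorithm that may revisit data points $r$ times needs
$$\Theta\big(\epsilon^{-3}+\min\{\epsilon^{-4},\ \epsilon^{-6}/r\}\big)$$
gradient computations to bring the gradient of the expected risk down to $\epsilon$. The bound is tight up to a constant factor in all problem parameters. With no revisits, no algorithm improves on SGD, even when the noise is purely additive. This answers a question of Arjevani et al. The same trade-off holds, up to an arbitrarily small power of $\epsilon$, in dimension $O(\log^2(1/\epsilon))$. As a consequence, we obtain the optimal error on streaming data for every arrival schedule and every revisit rate between zero and one.

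## 1 Introduction

We study the training of a model on data points that arrive over time, with a limited number of gradient computations available in each time step. Each computation can be spent on a point that has never been used, or on a *revisit* to an earlier point. A new point brings independent information about the data distribution. A revisit brings no new data, but it lets the algorithm compare two gradients of the same loss, so that much of the noise cancels. We ask what a revisit is worth.

Existing algorithms differ widely in this respect. Single-pass SGD never revisits. Variance-reduced methods such as SVRG [JZ13] and SAGA [DBLJ14] revisit all the time. Jothimurugesan, Tahmasbi, Gibbons and Tirthapura [JTGT18] compared the two kinds on streams at equal processing rates. In their experiments, which include nonconvex matrix factorization, revisiting helped even when there was only one gradient computation per arrival. Their analysis assumes strong convexity and a bounded condition number, and it does not separate the two kinds of algorithm.

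For smooth nonconvex losses, there is a gap between the known upper bounds. SGD finds an $\epsilon$-stationary point in $O(\epsilon^{-4})$ computations [GL13], while variance reduction takes $O(\epsilon^{-3})$ [FLLZ18]. Arjevani et al. [ACD+23] proved that both rates are optimal, but under different assumptions. Their $\epsilon^{-4}$ lower bound uses stochastic gradients that are discontinuous, and on it variance reduction does not help either. They left open whether, with smooth stochastic gradients, $\epsilon^{-3}$ can be reached with one computation per point.

A lower bound for this question faces three difficulties: (i) smoothness prevents the noise from following the direction that the algorithm is currently trying to learn; (ii) a weak estimate of a hidden direction can be amplified by querying far away; and (iii) a revisit must be more informative than a first visit, by a precisely controlled factor.

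**Contributions.** We determine the complexity for every number of revisits $r$ (Theorem 1). The first $\epsilon^{-2}$ revisits save at most a constant factor. After that, the number of computations falls in inverse proportion to $r$, until it reaches $\epsilon^{-3}$. The lower bound covers all randomized algorithms with unlimited memory, and it uses losses that are individually smooth with bounded noise. The case $r=0$ answers the question of [ACD+23] in the negative.

We also show that the trade-off does not depend on high dimension: $O(\log^2(1/\epsilon))$ parameters suffice, at the cost of an arbitrarily small power of $\epsilon$ (Theorem 2). Finally, we give a competitive analysis for arbitrary arrival schedules (Theorem 3). Under steady arrivals, a streaming algorithm can be within a constant factor of the best offline algorithm with the same budget exactly when it is allowed a constant rate of revisits.

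## 2 Related work

SVRG [JZ13] and SAGA [DBLJ14] reduce variance on a fixed training set. DYNASAGA [DLH16] grows that set gradually, and STRSAGA [JTGT18] adapts this idea to streams. Streaming SVRG [FGKS15] works in one pass, and evaluates a vanishing fraction of its points twice. We take our streaming model and the notion of effective sample size from [JTGT18].

The recursive gradient estimator of SARAH [NLST17] was analyzed for nonconvex losses in SPIDER [FLLZ18], SpiderBoost [WJZ+19] and PAGE [LBZR21]. Our upper bound is that method with shortened epochs, and its analysis is standard. Our contribution is the matching lower bound.

Carmon et al. [CDHS20] proved lower bounds for exact gradients using chains whose later links are flat until the earlier ones are found; see also [WS16]. We use this device, as do [ACD+23]. Drori and Shamir [DS20] proved an $\epsilon^{-4}$ bound for SGD itself. If the Hessian is also Lipschitz, then $\epsilon^{-3.5}$ is possible without revisits, up to logarithmic factors [FLZ19, CM20].

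At the other end of our trade-off, Chen et al. [CWZ+26] give an $\widetilde\Omega(\epsilon^{-3})$ query bound when samples may be reused freely. For individually smooth finite sums, an instance of Peng et al., described in [Zho26], hides each stage behind weakly biased data and a flat gate. Our way of limiting the value of a revisit is in the same spirit. These bounds do not distinguish first visits from revisits.

For exact gradients, gradient descent can be beaten in very low dimension [BM20], while the lower bounds of [CDHS20, ACD+23] use dimension polynomial in $1/\epsilon$.

## 3 Model and preliminaries

Data points are drawn independently from an unknown distribution $\mathcal P$. A point $z$ has a differentiable loss $f_z:\mathbb R^d\to\mathbb R$, and the expected risk is $\mathcal R(w)=\mathbb E f_z(w)$.

**Definition 1.** *A $(\Delta,L,\sigma)$-instance is one in which $\mathcal R(0)-\inf\mathcal R\le\Delta$, every $\nabla f_z$ is $L$-Lipschitz, and $\|\nabla f_z(w)-\nabla\mathcal R(w)\|\le\sigma$ for all $z$ and $w$.*

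Our upper bound needs the last two conditions only in mean square. So Theorem 1 also holds for the mean-squared smooth class of [ACD+23].

An algorithm learns about the data only through gradient computations. In each one it chooses a data point $z$ and a vector $w$, and receives $\nabla f_z(w)$. It may be randomized, and its memory and other computation are unlimited. The first computation on a point is its *first visit*, and every later one is a *revisit*.

**Definition 2.** *A $(T,r)$-algorithm makes at most $T$ gradient computations, of which at most $r$ are revisits. It is $\epsilon$-accurate if its output $\widehat w$ satisfies $\mathbb E\|\nabla\mathcal R(\widehat w)\|\le\epsilon$ on every $(\Delta,L,\sigma)$-instance. Let $T^*(\epsilon,r)$ be the least $T$ for which an $\epsilon$-accurate $(T,r)$-algorithm exists in every dimension.*

We write
$$S=\Delta L/\epsilon^2,\qquad V=\sigma^2/\epsilon^2 .$$
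Up to constants, $S$ is the number of steps that gradient descent needs, and $V$ is the number of points needed to estimate one gradient. The letters $c$ and $C$ denote positive absolute constants.

## 4 STRSPIDER: variance reduction with few revisits

Algorithm 1 runs $E$ epochs of $q$ steps each. An epoch begins with a large batch of first visits, and then tracks the gradient using revisits. For $q=1$ it is minibatch SGD.

---
**Algorithm 1:** STRSPIDER$(b,q,E)$

*Arriving points join a buffer Buf. They are taken one at a time, and the algorithm waits if it needs a point while Buf is empty.*

1. $w_0\leftarrow0$.
2. For $t=0,\dots,Eq-1$:
   - If $q$ divides $t$, take $b$ new points and let $g_t$ be their average of $\nabla f_z(w_t)$.
   - Otherwise, take $q$ new points and let $g_t$ be $g_{t-1}$ plus their average of $\nabla f_z(w_t)-\nabla f_z(w_{t-1})$.
   - Set $w_{t+1}\leftarrow w_t-g_t/(2L)$.
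3. Return $\widehat w$, drawn uniformly from $w_0,\dots,w_{Eq-1}$.
---

**Lemma 1.** *STRSPIDER makes $Eq(q-1)$ revisits and at most $E(b+2q^2)$ gradient computations. Its output satisfies*
$$\mathbb E\|\nabla\mathcal R(\widehat w)\|^2\le\frac{4L\Delta}{Eq}+\frac{\sigma^2}{b}.$$

*Proof.* The counts are immediate. Let $e_t=g_t-\nabla\mathcal R(w_t)$. Within an epoch, $e_t$ is a martingale. It starts with second moment at most $\sigma^2/b$, and step $t$ adds at most
$$\frac{L^2}{q}\mathbb E\|w_t-w_{t-1}\|^2=\frac1{4q}\mathbb E\|g_{t-1}\|^2 .$$
Hence $\sum_t\mathbb E\|e_t\|^2\le Eq\sigma^2/b+\frac14\sum_t\mathbb E\|g_t\|^2$. Smoothness gives
$$\mathcal R(w_{t+1})\le\mathcal R(w_t)-\frac1{4L}\Big(\|\nabla\mathcal R(w_t)\|^2+\tfrac12\|g_t\|^2-\|e_t\|^2\Big).$$
Summing over $t$ and taking expectations proves the claim. $\square$

## 5 The value of a revisit

We now show that no algorithm makes better use of its revisits. We read $S/0$ as $\infty$.

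**Theorem 1.** *If $S,V\ge C$, then for every $r\ge0$,*
$$T^*(\epsilon,r)=\Theta\Big(V+S\sqrt V+SV\min\{1,S/r\}\Big).\tag{1}$$
*For $r=0$, the lower bound $\Omega(\Delta L\sigma^2/\epsilon^4)$ holds for losses of the form $f_z(w)=\mathcal R(w)+\langle\xi_z,w\rangle$, even if every computation also returns the exact value $\mathcal R(w)$.*

**Theorem 2.** *Let $\Delta=L=\sigma=1$. For every $\eta>0$ there is a $C_\eta$ such that the following holds for all small enough $\epsilon$. In any dimension $d\ge C_\eta\log^2(1/\epsilon)$, every $\epsilon$-accurate $(T,r)$-algorithm has*
$$T\ge\epsilon^{\eta}\big(\epsilon^{-3}+\min\{\epsilon^{-4},\epsilon^{-6}/r\}\big).$$

**Discussion:** For additive noise, the gradient differences in Algorithm 1 are exact. One epoch, with one new point in each of its later steps, then suffices, and the total cost is $O(S+V)$. On these instances, forbidding revisits therefore raises the cost from $O(\epsilon^{-2})$ to $\Theta(\epsilon^{-4})$, although the supply of new data is unlimited.

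Both theorems follow from one lemma. It gives a problem with $K$ stages, each of which takes about $\nu$ first visits or about $q^2$ revisits.

**Lemma 2.** *There are absolute constants $c_1\in(0,1)$ and $C_0\ge1$ with the following property. Let $B,p,T$ be positive integers, and let $K=B^p$, $M\ge C_0^p$ and $1\le q\le\sqrt\nu$. Suppose that*
$$\frac{M^2T}{\nu}+\frac r{q^2}\le c_1K .$$
*Then, in dimension $d=O\big(Bp\log(T(2B)^p)\big)$, every $(T,r)$-algorithm has an $(MK,Mq,M\sqrt\nu)$-instance on which $\|\nabla\mathcal R(\widehat w)\|>1/2$ with probability at least $1/2$.*

*If $r=0$, the noise can be taken to be additive. If $d$ is increased by $O(T)$, the conclusion also holds when exact values of $\mathcal R$ are returned.*

Each stage is a lock, which opens when the algorithm finds a hidden direction. All locks use the same block of coordinates, so one fixed noise distribution hides them all. This block is clipped to a bounded ball, so a distant query cannot amplify a weak estimate. Opening a lock reveals a password. Holding the password lowers the risk and gives access to the next lock. A second noise term, of size $q$, changes from one lock to the next and limits what a revisit can reveal. To reduce the dimension, we let an entire chain serve as a single lock of a larger chain. The proof is in Appendices A and B.

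*Proof of Theorems 1 and 2.* For the upper bound, apply Lemma 1 with
$$b=\lceil2V\rceil,\qquad q=\max\big\{1,\lfloor\min\{r/(9S),\sqrt V,S\}\rfloor\big\},\qquad E=\lceil8S/q\rceil .$$
Then $8S\le Eq\le9S$, so the algorithm is $\epsilon$-accurate and makes at most $r$ revisits. Its cost is $O(SV/q+S\sqrt V)$, which is of order at most (1).

For the lower bounds, fix an $\epsilon$-accurate $(T,r)$-algorithm. First, $T\ge cV$. To see this, take $f_z(w)=Lw^2/2-zw$ in one dimension, where $z\in\{\pm\sigma/2\}$ has mean $\pm4\epsilon$. The sign of $\widehat w$ identifies the mean with probability at least $3/4$, and the two distributions have KL divergence $O(1/V)$.

We may assume $T\le CSV$. The algorithm makes at most $r'=\min\{r,T\}$ revisits. Choose parameters as follows.

- For Theorem 1, let $M=C_0$ and $\kappa=c_1/2$.
- For Theorem 2, fix a large integer $B$, and let $M=C_0^{\log_BS}$ and $\kappa=c_1/B$.

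Put $S'=S/(8M)^2$, $V'=V/(8M)^2$ and $q_*=\min\{S',\sqrt{V'}\}\ge1$. Consider any $q\in[1,q_*]$. For Theorem 1, take $p=1$ and $K=B=\lfloor S'/q\rfloor$. For Theorem 2, let $K=B^p$ be the largest power of $B$ not exceeding $S'/q$; then $p\ge1$ for small $\epsilon$. In both cases $c_1K\ge\kappa S'/q$.

Let $\delta=8\epsilon Mq/L$. The map $f\mapsto8\epsilon\delta f(\cdot/\delta)$ turns an $(MK,Mq,M\sqrt{V'})$-instance into a $(\Delta,L,\sigma)$-instance, and it multiplies gradients by $8\epsilon$. The conclusion of Lemma 2 would then give $\mathbb E\|\nabla\mathcal R(\widehat w)\|\ge2\epsilon$. So its hypothesis must fail:
$$\frac{M^2T}{V'}+\frac{r'}{q^2}>\frac{\kappa S'}q\qquad\text{for all }q\in[1,q_*].\tag{2}$$

Let $q_0=\max\{1,2r'/(\kappa S')\}$. We consider two cases.

If $q_0\le q_*$, then (2) gives $T\ge\kappa S'V'/(2M^2q_0)$. Here $1/q_0$ is at least each of $1/S'$, $1/\sqrt{V'}$ and $\frac\kappa2\min\{1,S'/r\}$. This gives all three terms of (1).

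If $q_0>q_*$, then $r'>\kappa S'q_*/2$. Hence $S'^2V'/r\le\frac2\kappa\max\{V',S'\sqrt{V'}\}$, and it is enough to bound $T$ below by this maximum. If $q_*=S'$, the maximum is $V'$, and we use $T\ge cV$. Otherwise it is $S'\sqrt{V'}$, and we use $T\ge r'>\kappa S'\sqrt{V'}/2$.

In both cases, $T$ is at least the expression in (1) times $c(\kappa/M)^{C}$. This proves Theorem 1. When $r=0$, only the first case occurs, so the additional claims follow from Lemma 2.

For Theorem 2, we have $M=\epsilon^{-O(1/\log B)}$. A large enough $B=B(\eta)$ therefore gives $c(\kappa/M)^C\ge\epsilon^\eta$ for small $\epsilon$. The dimension is $O(B\log^2(1/\epsilon))$, and larger dimensions are covered by adding unused coordinates. $\square$

## 6 Competitive analysis on arbitrary arrival schedules

Let $\Delta=L=\sigma=1$. Suppose that $n_i$ points have arrived by time step $i$, where $n_0=0$, and that $\rho$ gradient computations are available in each step. We define the *effective sample size* as
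$$t_i=\min_{0\le j\le i}\{n_j+\rho(i-j)\}.$$

**Definition 3.** *A streaming data algorithm has revisit rate $\beta\in[0,1]$ if, at all times, its number of revisits is at most $\beta$ times its number of first visits.*

**Theorem 3.** *For every arrival schedule and every step $i$ with $t_i\ge1$, the optimal worst-case value of $\mathbb E\|\nabla\mathcal R\|$ at step $i$, among algorithms with revisit rate $\beta$, is*
$$\Theta\big(\min\{t_i^{-1/4},\ \beta^{-1/6}t_i^{-1/3}\}\big).$$
*One algorithm attains this at all steps, without knowing the schedule.*

*Proof.* Points arriving after step $j$ can receive at most $\rho(i-j)$ first visits by step $i$. So every algorithm with revisit rate $\beta$ is a $(2t_i,\beta t_i)$-algorithm up to that step. Let $\epsilon$ be the claimed rate times a small constant $c'$. Then $\min\{\epsilon^{-4},\epsilon^{-6}/(\beta t_i)\}\ge t_i/c'^4$, so by Theorem 1 the algorithm is not $\epsilon$-accurate.

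For the upper bound, run STRSPIDER successively for $b=1,2,4,\dots$, with $q=\max\{1,\lfloor\sqrt{\beta b}\rfloor\}$ and $E=\lceil b/q\rceil$. Report the output of the last completed run. Each epoch starts with $b$ first visits and has $q(q-1)\le\beta b$ revisits, so the revisit rate is respected. By Lemma 1, a run has error at most $\sqrt{5/b}$, and its cost is $\Theta(\min\{b^2,b^{3/2}\beta^{-1/2}\})$.

Let $j\le i$ be the last step in which the algorithm waited, or $0$ if it never did. By then it had visited all $n_j$ points, and afterwards it worked at the full rate. So it has made at least $t_i$ computations. The costs of the runs grow geometrically with bounded ratio, so the last completed run cost $\Omega(t_i)$. Solving for $b$ gives the bound. If no run has finished, then $t_i=O(1)$, and we report $0$, where the gradient has norm at most $\sqrt2$. $\square$

**Discussion:** Suppose that $\rho$ points arrive per step, so that $t_i=\rho i$. By Theorem 1, the best offline algorithm with $\rho i$ computations has error $\Theta(t_i^{-1/3})$. The optimal ratio between the worst-case errors is therefore $\Theta(\min\{t_i^{1/12},\beta^{-1/6}\})$. An algorithm that revisits only a vanishing fraction of its points cannot be constant-competitive.

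## 7 Conclusion

We studied how a limited gradient budget should be divided between new data and revisits. For smooth nonconvex losses, we showed that (i) without revisits, SGD is optimal, (ii) with $r$ revisits, the complexity is given by (1), and (iii) this determines the best error for every arrival schedule. These are worst-case results, and they do not predict the size of the gain on a particular dataset. It remains open whether the factor $\epsilon^\eta$ in Theorem 2 can be replaced by a polylogarithmic one.

## References

[ACD+23] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[BM20] S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.

[CDHS20] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

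[CM20] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

[CWZ+26] Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, Z. Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.

[DBLJ14] A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NIPS*, 2014.

[DLH16] H. Daneshmand, A. Lucchi, T. Hofmann. Starting small: Learning with adaptive sample sizes. *ICML*, 2016.

[DS20] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

[FGKS15] R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

[FLLZ18] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

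[FLZ19] C. Fang, Z. Lin, T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.

[GL13] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

[JTGT18] E. Jothimurugesan, A. Tahmasbi, P. Gibbons, S. Tirthapura. Variance-reduced stochastic gradient descent on streaming data. *NeurIPS*, 2018.

[JZ13] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

[LBZR21] Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

[NLST17] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

[WJZ+19] Z. Wang, K. Ji, Y. Zhou, Y. Liang, V. Tarokh. SpiderBoost and momentum: Faster variance reduction algorithms. *NeurIPS*, 2019.

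[WS16] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

[Zho26] Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.

## A Proofs from the construction of the hard instance

This section defines the instance of Lemma 2, and shows that its approximate stationary points all lie at the end of the chain.

**Auxiliary functions.** Fix smooth nondecreasing functions $\varphi,h,\gamma$ with these properties:

- $\varphi=0$ on $(-\infty,\frac12]$, and $\varphi=1$ on $[1,\infty)$.
- $h=0$ on $(-\infty,\frac14]$, $h'\ge1$ on $[\frac12,1]$, and $h$ is constant on $[2,\infty)$.
- $\gamma(t)=t$ on $[0,3]$, $\gamma'\le1$, and $\gamma$ is constant on $[4,\infty)$.

Let $\omega(s)=1-\varphi(2s-\frac12)$, which equals $1$ for $s\le\frac12$ and $0$ for $s\ge\frac34$. Let $\chi(t)=1-\varphi(16t)$, which equals $1$ near $0$ and vanishes for $t\ge\frac1{16}$.

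Define the clipping map $\Pi(y)=\gamma(\|y\|)\,y/\|y\|$, so that $\|\Pi(y)\|\le4$. Its Jacobian $D\Pi(y)$ is symmetric, with eigenvalue $\gamma'(\|y\|)$ along $y$ and $\gamma(\|y\|)/\|y\|$ orthogonal to $y$. The Jacobian has norm at most $1$ and is $C$-Lipschitz in every dimension.

**Lemma 3.** *If $1\le\|v\|\le2$, $\tau\ge2$ and $\|y-\tau D\Pi(y)v\|\le\frac12$, then $\langle v,\Pi(y)\rangle>1$.*

*Proof.* Let $t=\|y\|$. If $t\le3$, then $\langle v,\Pi(y)\rangle=\langle v,y\rangle\ge2\|v\|^2-\|v\|/2>1$.

Otherwise, write $v=v_\parallel y/t+v_\perp$ with $v_\perp$ orthogonal to $y$. The radial component gives $\tau\gamma'(t)v_\parallel\ge t-\frac12\ge5t/6$. Hence $v_\parallel>0$ and $\tau\ge5t/12$. The orthogonal component gives $3\tau\|v_\perp\|/t\le\frac12$, so $\|v_\perp\|\le\frac25$. Thus $v_\parallel>0.9$ and $\langle v,\Pi(y)\rangle=\gamma(t)v_\parallel>1$. $\square$

**The risk.** Take a tree of depth $p$ in which every internal node has $2B$ children. Leaves are at level $0$, and the root is at level $p$. Each leaf holds a *key* $\theta\in\mathbb R^k$. Each internal node holds *passwords* $v_1,\dots,v_{2B}\in\mathbb R^m$. We call keys and passwords *secrets*, and say that they are *good* if all their norms lie in $[1,2]$. The lemmas in this section assume good secrets.

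Let $Y_0=\mathbb R^k$ and $Y_l=(\mathbb R^m)^{2B}\times Y_{l-1}$. Every node at level $l$ has two functions on $Y_l$: a reward $W$, and a completion signal $\Gamma$ with values in $[0,1]$. At a leaf,
$$W(y)=2\langle\theta,\Pi(y)\rangle,\qquad\Gamma(y)=\varphi\big(\langle\theta,\Pi(y)\rangle\big).$$

Now take a node at level $l\ge1$, whose children have functions $W_j,\Gamma_j$. Let $\lambda=B^{(l-1)/2}$. For $(x_1,\dots,x_{2B},y)\in Y_l$, define
$$s_j=\langle v_j,\Pi(x_j/\lambda)\rangle\in[-8,8],\qquad a_j=\omega(s_j)\,\chi\Big(\sum_{i<j}(1-s_i)_+^2\Big).$$
We call the $a_j$ *gates*. For a large absolute constant $A\ge4$, set
$$W=A^l\lambda^2\sum_jh(s_j)+U,\qquad U=\sum_ja_j\Big[W_j(y)+2\lambda^2(s_j+8)\Gamma_j(y)\Big],\tag{3}$$
$$\Gamma=\varphi\Big(\frac1{2B}\sum_j\varphi(s_j)\Big).$$
If $a_j\ne0$, then $s_j<\frac34$, which makes all later gates zero. So at most one gate of a node is nonzero at any point.

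The risk is defined on $Y_p$, which has dimension $d=k+2Bpm$, by
$$\mathcal R(w)=\tfrac12\|w\|^2-W_{\rm root}(w).$$

We call a function *$(\alpha,\lambda)$-regular* if it is bounded by $\alpha$, its gradient is bounded by $\alpha/\lambda$, and its gradient is $\alpha/\lambda^2$-Lipschitz. The product of an $(\alpha,\lambda)$-regular function and an $(\alpha',\lambda)$-regular function is $(4\alpha\alpha',\lambda)$-regular.

**Lemma 4.** *There are absolute constants $C_1$ and $A$ such that, at level $l$, the function $W$ is $(C_1A^lB^l,B^{l/2})$-regular and $\Gamma$ is $(C_1,B^{l/2})$-regular. For $l\ge1$, the gates are $(C_1,\lambda)$-regular. Moreover, viewing $U$ as a function of $(s,y)$, we have $|\partial U/\partial s_i|\le A^l\lambda^2/2$.*

*Proof.* We use induction on $l$, and level $0$ is immediate. The constants $C$ below do not depend on $C_1$ or $A$.

Each $s_j$ is $(C,\lambda)$-regular, and different $s_j$ depend on different blocks. So $\sum_jh(s_j)$ and $\sum_j\varphi(s_j)$ are bounded by $CB$, have gradients bounded by $C\sqrt B/\lambda$, and have $C/\lambda^2$-Lipschitz gradients. That is, both are $(CB,B^{l/2})$-regular. It follows that $\Gamma$ is $(C,B^{l/2})$-regular, and that the first term of $W$ is $(CA^lB^l,B^{l/2})$-regular.

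The function $Q=\sum_{i<j}(1-s_i)_+^2$ has a $C/\lambda^2$-Lipschitz gradient, and $\|\nabla Q\|\le4\sqrt Q/\lambda$. Since $\chi$ vanishes beyond $\frac1{16}$, the composition $\chi(Q)$ is $(C,\lambda)$-regular. So is $a_j$, and also $|\partial a_j/\partial s_i|\le C$.

By induction, each summand of $U$ is $(CC_1A^{l-1}\lambda^2,\lambda)$-regular. Gates are nonnegative, so a summand and its derivatives vanish wherever its gate does. Thus at most one summand matters at a given point, and at most two matter when we compare two points. Hence $U$ is $(CC_1A^{l-1}\lambda^2,\lambda)$-regular, and $|\partial U/\partial s_i|\le CC_1A^{l-1}\lambda^2$.

Choose $C_1\ge C+1$ and then $A\ge2CC_1$. Then $U$ is $(A^l\lambda^2/2,\lambda)$-regular, and so it is $(A^lB^l/2,B^{l/2})$-regular. All the claims follow. $\square$

The next lemma allows an extra reward $\mu\Gamma$ for completion. This is what lets a chain act as a lock inside another chain.

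**Lemma 5.** *For every node and every $\mu\ge0$, if $\|w-\nabla W(w)-\mu\nabla\Gamma(w)\|\le\frac12$, then $\Gamma(w)=1$. In particular, $\|\nabla\mathcal R(w)\|\le\frac12$ implies $\Gamma_{\rm root}(w)=1$.*

*Proof.* At a leaf, apply Lemma 3 with $\tau=2+\mu\varphi'(\langle\theta,\Pi(w)\rangle)$.

At level $l\ge1$, let $\tau_i=\lambda^{-2}\,\partial(W+\mu\Gamma)/\partial s_i$. The $x_i$-component of the hypothesis, divided by $\lambda\ge1$, gives
$$\|x_i/\lambda-\tau_iD\Pi(x_i/\lambda)v_i\|\le\tfrac12 .$$
By Lemma 3,
$$\tau_i\ge2\quad\Longrightarrow\quad s_i>1.\tag{4}$$
Note that $\partial\Gamma/\partial s_i\ge0$. If $s_i\in[\frac12,1]$, then Lemma 4 gives $\tau_i\ge A^l-A^l/2\ge2$, which contradicts (4). So no $s_i$ lies in $[\frac12,1]$.

Suppose that some $s_j<\frac12$, and take the first such $j$. Then $s_i>1$ for all $i<j$. In a neighborhood of this value of $s$, the gate $a_j$ equals $1$ and all other gates equal $0$. The $y$-component of the hypothesis is therefore
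$$\|y-\nabla W_j(y)-2\lambda^2(s_j+8)\nabla\Gamma_j(y)\|\le\tfrac12 .$$
Since $s_j+8\ge0$, induction gives $\Gamma_j(y)=1$. Then (3) gives $\tau_j\ge2\Gamma_j(y)=2$, which again contradicts (4). Hence every $s_j>1$, and $\Gamma(w)=1$. $\square$

**The losses.** For a leaf $\pi$, let $G_\pi(w)$ be the product of the $p$ gates on the path from the root to $\pi$. At most one $G_\pi$ is nonzero at any point. Write $\bar y$ for the result of applying $\Pi$ to the $Y_0$-block of $w$.

A data point consists of independent vectors $\xi\sim N(0,\frac\nu dI_d)$ and $u_\pi\sim N(0,\frac{q^2}kI_k)$, with one $u_\pi$ for each leaf. They are conditioned on $\|\xi\|\le2\sqrt\nu$ and $\|u_\pi\|\le2q$. The loss is
$$f_z(w)=\mathcal R(w)-2\sum_\pi G_\pi(w)\langle u_\pi,\bar y\rangle+\langle\xi,w\rangle.\tag{5}$$
If $r=0$, we set all $u_\pi=0$ instead, so that the noise is additive.

The noise has mean zero by symmetry. By Lemma 4 and the product rule, each $G_\pi$ is $(C^p,1)$-regular. Arguing as for $U$, the sum in (5) is $(C^pq,1)$-regular. Also $\mathcal R(0)-\inf\mathcal R\le2C_1A^pB^p$. Since $1\le q\le\sqrt\nu$, a large enough $C_0$ makes (5) an $(MK,Mq,M\sqrt\nu)$-instance.

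## B Proofs from the analysis of first visits and revisits

This section shows that the stages must be passed in order, and bounds the cost of each one. Let $c_0=2^{-16}$, and choose
$$m=\lceil C\log(T(2B)^p)\rceil,\qquad k=2Bpm .$$
When exact values of $\mathcal R$ are returned, we add $T/c_0$ to $k$. In either case $d\le2k$.

Draw all secrets independently, with keys from $N(0,\frac2kI_k)$ and passwords from $N(0,\frac2mI_m)$. For now, we do not condition on the secrets being good, and we do not condition the noise on its norms. We account for both at the end.

**Stages.** Consider the $K=B^p$ leaves whose paths use only the first $B$ children of each node. Taken from left to right, these are the *stages*.

Fix a stage $\pi$. At each ancestor of $\pi$, let $j\le B$ be the child that leads to $\pi$. For $i<j$, the password $v_i$ and all secrets in the subtree of child $i$ are *open*. The passwords $v_i$ with $i\ge j$ are *pending*. The set of open secrets only grows from one stage to the next.

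We say that $w$ *finds the key* if $\langle\theta_\pi,\bar y\rangle\ge\frac12$. We say that $w$ is *lucky* if $s_i\ge\frac14$ for some pending password.

**Lemma 6.** *On the open set of points that neither find the key nor are lucky, $\Gamma_{\rm root}=0$ and*
$$f_z(w)=H_z(w)-2\widetilde G(w)\langle\theta_\pi+u_\pi,\bar y\rangle+\langle\xi,w\rangle.\tag{6}$$
*Here $\widetilde G$ and $H_z$ are functions on all of $Y_p$. They depend only on the open secrets and, for $H_z$, on the vectors $u_{\pi'}$ of leaves with open keys.*

*Proof.* At the leaf, $\Gamma=0$ because the key is not found. At an ancestor, at most $j-1<B$ of the terms $\varphi(s_i)$ are nonzero, so $\Gamma=0$ there as well.

At that ancestor we also have $h(s_i)=0$ for $i\ge j$, $a_i=0$ for $i>j$, and $\omega(s_j)=1$. So (3) equals a function of the open secrets plus $\chi\big(\sum_{i<j}(1-s_i)_+^2\big)W_j$. Expanding along the path gives (6), with $\widetilde G$ the product of these $\chi$-factors. $\square$

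The gradient of the right side of (6) is
$$\nabla H_z(w)-J(w)(\theta_\pi+u_\pi)+\xi,\tag{7}$$
where $J(w)$ is a $d\times k$ matrix determined by the open secrets. For good secrets, $\|J(w)\|\le M$ if $C_0$ is large enough. Otherwise we scale $J(w)$ down to norm at most $M$, which has no effect when the secrets are good.

**An ideal interaction.** We begin in the first stage and handle each query as follows. As long as the query finds the current key, we advance to the next stage. We then answer using (7) for the current stage. If exact values are required, we also return the mean of the right side of (6) over $z$. The output of the algorithm is treated as one more query, which is not answered. If all $K$ stages are passed, the interaction stops and the algorithm *wins*.

The *cost* of an answered query is $M^2/\nu$ for a first visit and $1/q^2$ for a revisit. A stage is *cheap* if it is passed and the queries answered during it cost at most $c_0$ in total.

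**Lemma 7.** *In the ideal interaction, each stage is cheap with probability at most $1/8$.*

*Proof.* Fix a stage $\pi$, and write $\theta=\theta_\pi$. Condition on the algorithm's random seed and the history up to the start of the stage. Condition also on the open secrets, on all the functions $H_z$, and on the vectors $\xi$ of the points visited so far. The key $\theta$, the vectors $u_\pi$ of all points, and the vectors $\xi$ of unvisited points remain independent with their original laws.

Consider the process that keeps answering with (7) for this stage, whether or not the key is found. Stop it when the algorithm ends, or just before an answer would take the cost above $c_0$. It agrees with the ideal interaction until the key is found. So it is enough to bound the probability that one of its queries, including the last unanswered one, finds the key. At each revisit, we also reveal the whole pair $(\theta+u_\pi,\xi)$ of the revisited point.

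All observations are linear in Gaussian variables, with coefficients determined by earlier observations. So the posterior of $\theta$ is Gaussian at all times. Its precision matrix is $\frac k2I$ plus one term for each point used in this stage:

- A point that has had only its first visit contributes
$$J^\top\Big(\frac{q^2}kJJ^\top+\frac\nu dI\Big)^{-1}J\ \preceq\ \frac d\nu J^\top J\ \preceq\ \frac{2kM^2}\nu I .$$
The final bound also holds when $u_\pi=0$.
- A revisited point contributes $\frac k{q^2}I$ in total. Indeed, all its observations in this stage are functions of the revealed pair, and $\xi$ is independent of $\theta$ and $u_\pi$.

The precision is therefore at most $\frac k2(1+4c_0)I$. Exact values, if present, restrict $\theta$ to an affine subspace of codimension at most $T\le c_0k$. In either case the final posterior covariance $\Sigma$ satisfies
$$\operatorname{tr}\Sigma\ge\frac{2(1-c_0)}{1+4c_0}\ge2-10c_0 .$$

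Let $\widehat\theta_t$ be the posterior mean after $t$ answers. It is a martingale. Since $\mathbb E\|\theta\|^2=2$, its final second moment is at most $10c_0$. By Doob's inequality,
$$\Pr\Big[\max_t\|\widehat\theta_t\|\ge\tfrac1{16}\Big]\le2560\,c_0<\tfrac1{16}.$$

Suppose that $\|\widehat\theta_t\|<\frac1{16}$. Since $\|\bar y\|\le4$, the next query can find the key only if $\langle\theta-\widehat\theta_t,\bar y\rangle\ge\frac14$. Given the past, this quantity is a centered Gaussian with variance at most $32/k$. So the event has probability at most $e^{-k/1024}$. The total probability is at most $\frac1{16}+(T+1)e^{-k/1024}\le\frac18$. $\square$

*Proof of Lemma 2.* Let $c_1=c_0/2$. By hypothesis, the total cost of all queries is at most $c_0K/2$. So if the algorithm wins, at least $K/2$ stages are cheap. By Lemma 7 and Markov's inequality, it wins with probability at most $1/4$.

Next, test each query for luck after any advances that it causes. The passwords pending at that moment have not been used in the ideal interaction. Hence, given the history, each corresponding $s_i$ is a centered Gaussian with variance at most $32/m$. The probability that any query is lucky is at most $2Bp(T+1)e^{-m/1024}$.

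There are at most $3(2B)^p$ secrets, so they fail to be good with probability at most $C(2B)^pe^{-cm}$. The conditioned and unconditioned noise of the first $T$ points can be coupled to agree, except with probability $CT(2B)^pe^{-cm}$. By our choice of $m$, these three error probabilities sum to at most $1/8$.

Thus, with probability at least $5/8$, the secrets are good, the noise agrees, no query is lucky, and the algorithm does not win. On this event, Lemma 6 shows by induction on the queries that the real and ideal interactions coincide. It also shows that $\Gamma_{\rm root}(\widehat w)=0$. Lemma 5 then gives $\|\nabla\mathcal R(\widehat w)\|>\frac12$.

Averaging over the secrets, there is a fixed good choice for which this happens with probability at least $1/2$. By Appendix A, that choice is an $(MK,Mq,M\sqrt\nu)$-instance of the stated dimension. $\square$
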